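\documentclass[a4paper,10pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mC}{\mathrm{C}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mH}{\mathrm{H}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\kB}{k_{\mathrm{B}}}
\newcommand{\dps}{\displaystyle}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Temperature feedback for constraints in average:\\ A short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Maillet and Stoltz on the overdamped
  Langevin dynamics whose temperature is driven by the expectation of an
  observable: when the feedback is slow and the initial state is near
  equilibrium, there is a unique global solution, and its entropy decays
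  exponentially. A change of time and of unknown turns the system into a heat
  equation with a bounded potential, coupled to a scalar differential equation.
  Picard iteration and a pointwise comparison with the heat flow then replace
  Kato's theory of evolution equations and Schauder's theorem. The relative
  entropy and $\mL^2$ versions of the result follow from one inequality, with
  explicit constants, and the observable only needs to be bounded.
\end{abstract}

In the canonical ensemble the temperature is an input, and the averages of
observables are outputs. Some physical questions go the other way. Along a
Hugoniot curve, for instance, a conservation law prescribes the average of an
observable, and the temperature is the unknown. Maillet and Stoltz~\cite{MS}
proposed to find it during the sampling itself, by letting the temperature
respond to the current violation of the constraint. The law of the positions
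then solves a nonlinear Fokker--Planck equation. Their main theorem states that
this equation is globally well posed near the desired canonical measure and
relaxes to it exponentially fast. Much of the proof deals with the presence of
an unknown, the temperature, in front of the Laplacian. We show here that in
suitable variables the nonlinearity contains no derivative at all, so that the
system can be handled like an ordinary differential equation.

Section~\ref{sec:formulation} sets up the dynamics and reviews earlier work.
Section~\ref{sec:results} explains the change of variables and states the
results, which contain the three theorems of~\cite{MS}. Complete proofs are
given in Section~\ref{sec:proofs}; they use no result of~\cite{MS}.


\section{Mathematical formulation of the problem}
\label{sec:formulation}

The positions $q$ belong to a flat torus
$\cM = L_1\mathbb{T} \times \dots \times L_n\mathbb{T}$, where
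$\mathbb{T} = \mathbb{R}/\mathbb{Z}$ ($n = 3N$ for $N$ particles in a periodic
box). All function spaces are over $\cM$. Given a potential $V$ and an
observable $A$, the canonical density and the canonical average at temperature
$T>0$ are
\[
\mu_T = \frac{\rme^{-V/(\kB T)}}{\int_\cM \rme^{-V/(\kB T)}},
\qquad
\langle A \rangle_T = \int_\cM A \, \mu_T .
\]

\begin{assumption}
  \label{ass:regularity}
  $V \in \mC^2(\cM)$ and $A \in \mL^\infty(\cM)$.
\end{assumption}

This is weaker than the standing hypothesis of~\cite{MS}, where
$A \in \mC^3(\cM)$.

\subsection{The constraint and the feedback dynamics}

The goal is to sample $\mu_{T^\ast}$, where the unknown temperature $T^\ast$
satisfies $\langle A \rangle_{T^\ast} = 0$. As in~\cite{MS}, the average is
supposed to cross zero with a positive slope.

\begin{assumption}
  \label{ass:slope}
  There are a compact interval $I^A \subset (0,+\infty)$, a point $T^\ast$ in
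  its interior, and constants $0 < \alpha \leq a$ such that
  $\langle A \rangle_{T^\ast} = 0$ and
  \[
  \forall T \in I^A \setminus \{T^\ast\}, \qquad
  \alpha \leq \frac{\langle A \rangle_T}{T - T^\ast} \leq a .
  \]
\end{assumption}

For a gain $\gamma > 0$, the dynamics of~\cite{MS} couples the diffusion
$dq_t = -\nabla V(q_t)\,dt + \sqrt{2\kB T(t)}\,dB_t$, driven by a Brownian
motion $B_t$, to the feedback $T'(t) = -\gamma\,\mathbb{E}(A(q_t))$. In terms of
the density $\psi(t)$ of $q_t$, it reads
\begin{equation}
  \label{eq:PDE}
  \left\{
  \begin{array}{ccl}
    \partial_t \psi & = & \kB T \, \Delta \psi + \nabla \cdot (\psi \nabla V), \\[5pt]
    T' & = & \dps -\gamma \int_\cM A \, \psi ,
  \end{array}
  \right.
  \qquad (T,\psi)(0) = (T^0,\psi^0).
\end{equation}
A \emph{solution} on a time interval is a pair with $T \in \mC^1$ and $\psi$
continuous with values in $\mH^2$, which satisfies~\eqref{eq:PDE} in the sense
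of distributions. The equation then shows that $\psi$ is $\mC^1$ with values in
$\mL^2$.

\subsection{Previous results}

\subsubsection{The original proof}

The only earlier proof known to us is the one in~\cite{MS}. For a prescribed
function $T(t)$, the linear equation is solved there by a theorem of
Kato~\cite{Kato}, whose hypotheses are checked through the Lax--Milgram lemma
and resolvent bounds. An $\mH^1$ estimate and three time derivatives of the
updated temperature provide compactness, and Schauder's theorem provides a fixed
point. Uniqueness requires a further energy estimate, and positivity a further
argument. Finally, the decay of the entropy is proved twice, once in each
functional setting, and the fixed point construction is repeated on successive
time intervals.

We keep the Lyapunov function of~\cite{MS}, the formula for its derivative, and
the idea of absorbing the feedback terms into the dissipation. The two
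substitutions used below also appear in~\cite{MS}, up to a normalization, but
only to prove the positivity of a solution that has already been constructed.
Our observation is that they can be applied to the coupled system from the
start. None of the steps leading to Schauder's theorem is then needed, and
uniqueness comes with existence. We also merge the two entropy estimates into
one.

\subsubsection{Related methods}

Conjugating a Fokker--Planck operator to a Schr\"odinger operator is
classical~\cite{Risken}. Picard iteration for semilinear evolution equations
goes back to Segal~\cite{Segal}. The argument by time translation that we use
for regularity is also standard, see~\cite[Chapter~4]{CH}
and~\cite[Chapter~6]{Pazy}; we write it out since it takes a few lines.

In the language of control theory, \eqref{eq:PDE} is a low-gain integral
controller acting on a stable system. In finite dimension, its stability under a
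monotonicity condition is due to Desoer and Lin~\cite{DL}; see~\cite{SP} for an
extension, proved by adding a slow and a fast Lyapunov function. An entropy
relative to a moving Gibbs measure is also used in~\cite{ENS}, for a
Fokker--Planck equation whose first moment is prescribed at all times.


\section{A semilinear reformulation and its consequences}
\label{sec:results}

\subsection{Existence and uniqueness}

\subsubsection{Motivation}

The temperature multiplies $\Delta\psi$ in~\eqref{eq:PDE}. Using
$s = \int_0^t \kB T$ as the time variable moves it to the drift term, in the
form $\beta = 1/(\kB T)$. Passing to the unknown $u = \rme^{\beta V/2}\psi$ then
replaces the drift by a potential. Since $\beta$ varies, this potential contains
$d\beta/ds$. But the feedback law expresses $d\beta/ds$ as an integral of $u$,
so the system closes without any derivative of $u$. It becomes
\begin{equation}
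  \label{eq:semilinear}
  \fbox{$\dps
  \frac{d\beta}{ds} = b(\beta,u), \qquad
  \partial_s u = \Delta u + W(\beta,u) \, u,
  $}
\end{equation}
where
\[
b(\beta,u) = \gamma \kB \beta^3 \int_\cM A \, \rme^{-\beta V/2} u,
\qquad
W(\beta,u) = \frac{\beta}{2} \Delta V - \frac{\beta^2}{4} |\nabla V|^2
+ \frac{b(\beta,u)}{2} V .
\]
The potential $W(\beta,u)$ is a bounded function for every
$(\beta,u) \in \mathbb{R} \times \mL^2$.

\subsubsection{The maximal solution}

\begin{theorem}
  \label{thm:existence}
  Suppose that Assumption~\ref{ass:regularity} holds. Let $\gamma > 0$,
  $T^0 > 0$, and let $\psi^0 \in \mH^2$ be a probability density. Then there are
  $t^\ast \in (0,+\infty]$ and a solution $(T,\psi)$ of~\eqref{eq:PDE} on
  $[0,t^\ast)$, with $T > 0$, such that:
  \begin{enumerate}
  \item[(i)] for each $\tau < t^\ast$, it is the only solution on $[0,\tau]$;
  \item[(ii)] $\psi(t)$ is a probability density for all $t$, and on each compact
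    subinterval of $(0,t^\ast)$ the function $\psi$ lies between two positive
    constants;
  \item[(iii)] if $t^\ast < +\infty$, then $\inf_{[0,t^\ast)} T = 0$.
  \end{enumerate}
\end{theorem}

By~(ii), $|T'| \leq \gamma \|A\|_\infty$, so (iii) gives
$t^\ast \geq T^0/(\gamma\|A\|_\infty)$. Theorem~\ref{thm:existence} therefore
contains \cite[Theorem~1]{MS}. It is proved in
Section~\ref{sec:proof_existence}.

\subsection{Convergence to the stationary state}

Let $h$ be one of the two nonnegative functions
\[
h_1(\xi) = \xi \ln \xi - \xi + 1, \qquad h_2(\xi) = \frac12 (\xi-1)^2 .
\]
The spatial entropy and the total entropy of~\cite{MS} are
\[
E(t) = \int_\cM h\left( \frac{\psi(t)}{\mu_{T(t)}} \right) \mu_{T(t)},
\qquad
\cE(t) = E(t) + \frac12 (T(t) - T^\ast)^2 .
\]

\begin{assumption}
  \label{ass:functional}
  There are a compact interval $I^h \subset (0,+\infty)$ with $T^\ast$ in its
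  interior, and a constant $\rho > 0$, such that
  \[
  \rho \int_\cM h(f) \, \mu_T \leq \int_\cM h''(f) \, |\nabla f|^2 \, \mu_T
  \]
  for all $T \in I^h$ and all $f \in \mH^1$ that lie between two positive
  constants and satisfy $\int_\cM f \mu_T = 1$.
\end{assumption}

For $h = h_1$ this is the logarithmic Sobolev inequality of
\cite[Assumption~3]{MS}, and for $h = h_2$ it is the Poincar\'e inequality of
\cite[Assumption~4]{MS}, with the same constant $\rho$.

Let $R$ be the distance from $T^\ast$ to the nearest endpoint of $I^A$ or $I^h$.
The entropy threshold of~\cite{MS} is $\cE^\ast = R^2/2$. We set
\[
J = [T^\ast - R, T^\ast + R] \subset I^A \cap I^h, \qquad
T_- = T^\ast - R > 0, \qquad
M = \|A\|_\infty, \qquad
K = \frac{\max V - \min V}{\kB T_-^2} .
\]

\begin{theorem}
  \label{thm:convergence}
  Let $h = h_1$ or $h = h_2$, and suppose that
  Assumptions~\ref{ass:regularity}, \ref{ass:slope} and~\ref{ass:functional}
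  hold. Let $T^0 > 0$ and a probability density $\psi^0 \in \mH^2$ satisfy
  $\cE(0) \leq \cE^\ast$, and let
  \begin{equation}
    \label{eq:gamma0}
    0 < \gamma \leq \gamma_0
    = \frac{\rho \kB T_-}{\alpha + M^2/\alpha + aK^2 + MK} .
  \end{equation}
  Then, for every $\tau \geq 0$, the system~\eqref{eq:PDE} has a unique solution
  in $\mC^1([0,\tau],\mathbb{R}) \times \mC^0([0,\tau],\mH^2)$, and
  \[
  \forall t \geq 0, \qquad \cE(t) \leq \cE(0) \, \rme^{-\alpha\gamma t} .
  \]
  In particular $T(t) \geq T_- > 0$ and
  $|T(t) - T^\ast| \leq R \, \rme^{-\alpha\gamma t/2}$ for all $t \geq 0$.
\end{theorem}

The cases $h = h_1$ and $h = h_2$ are Theorems~2 and~3 of~\cite{MS}, with the
explicit rate $\kappa = \alpha\gamma$. Neither $\gamma_0$ nor $\kappa$ depends
on the initial data. The proof is given in Section~\ref{sec:proof_convergence}.


\section{Proofs of the results}
\label{sec:proofs}

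Besides the contraction principle and Gronwall's lemma, we use three textbook
facts.
\begin{itemize}
\item The heat semigroup $\rme^{s\Delta}$ is a strongly continuous contraction
  semigroup on $\mL^2$. Its kernel, a periodized Gaussian, is continuous and
  positive for $s > 0$.
\item A Lipschitz map from a compact interval into a Hilbert space is a
  primitive of a bounded measurable map.
\item Pinsker's inequality~\cite[Lemma~2.5]{Tsybakov}:
  $\|\psi - \mu\|_{\mL^1}^2 \leq 2\int_\cM \psi \ln(\psi/\mu)$ for probability
  densities $\psi$ and $\mu$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:existence}}
\label{sec:proof_existence}

\paragraph{Change of variables.}

Given a solution of~\eqref{eq:PDE} with $T > 0$, regard $\beta = 1/(\kB T)$ and
$u = \rme^{\beta V/2}\psi$ as functions of $s = \int_0^t \kB T$. Since
$dt/ds = \beta$, we have $d\beta/ds = -\kB\beta^3 \, T' = b(\beta,u)$, and
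\[
\partial_s \psi = \nabla \cdot (\nabla\psi + \beta\psi\nabla V)
= \rme^{-\beta V/2} \left( \nabla - \frac{\beta}{2}\nabla V \right) \cdot
\left( \nabla u + \frac{\beta}{2} u \nabla V \right).
\]
The left-hand side equals $\rme^{-\beta V/2}(\partial_s u - \frac12 bVu)$.
Expanding the right-hand side gives~\eqref{eq:semilinear}, with initial values
$\beta^0 = 1/(\kB T^0)$ and $u^0 = \rme^{\beta^0 V/2}\psi^0 \in \mH^2$.

Conversely, a solution of~\eqref{eq:semilinear} with $\beta^0 > 0$ keeps
$\beta > 0$, because $b$ is $\beta$ times a continuous function of $s$. The
computation can then be reversed, with $t = \int_0^s \beta$. As $V \in \mC^2$,
multiplication by $\rme^{\pm\beta V/2}$ is a bounded operator on $\mL^2$ and on
$\mH^2$ which depends smoothly on $\beta$. Solutions of~\eqref{eq:PDE} with
$T > 0$ thus correspond exactly to solutions of~\eqref{eq:semilinear} with
$\beta \in \mC^1$ and $u \in \mC^0(\mH^2) \cap \mC^1(\mL^2)$.

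\paragraph{Picard iteration.}

Write $U = (\beta,u) \in X = \mathbb{R} \times \mL^2$ and
$S(s)U = (\beta,\rme^{s\Delta}u)$. The maps $b : X \to \mathbb{R}$ and
$W : X \to \mL^\infty$ are Lipschitz on bounded sets, hence so is
$F = (b,Wu) : X \to X$. Every solution of~\eqref{eq:semilinear} satisfies
Duhamel's formula
\begin{equation}
  \label{eq:Duhamel}
  U(s) = S(s)U(0) + \int_0^s S(s-r) F(U(r)) \, dr .
\end{equation}
The right-hand side defines a strict contraction of the closed unit ball around
$S(\cdot)U(0)$ in $\mC^0([0,\delta],X)$, for some $\delta > 0$ depending only on
a bound for $\|U(0)\|$. Gronwall's lemma gives uniqueness among continuous
solutions. As for an ordinary differential equation, \eqref{eq:Duhamel}
therefore has a unique maximal continuous solution on an interval $[0,s^\ast)$,
and this solution is unbounded in $X$ if $s^\ast < +\infty$.

Let us check that it has the required regularity. Fix $s_1 < s^\ast$, and let
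$L$ be a Lipschitz constant of $F$ on $U([0,s_1])$. Since
$\|\rme^{\delta\Delta}u^0 - u^0\|_{\mL^2} \leq \delta\|\Delta u^0\|_{\mL^2}$,
we have $\|U(\delta) - U(0)\| \leq C\delta$ for $\delta \leq s_1$. The translate
$U(\cdot + \delta)$ solves~\eqref{eq:Duhamel} with initial value $U(\delta)$, so
by Gronwall's lemma
\[
\|U(s+\delta) - U(s)\| \leq C\rme^{Ls_1}\delta,
\qquad 0 \leq s \leq s + \delta \leq s_1 .
\]
Hence $g = Wu$ is Lipschitz from $[0,s_1]$ into $\mL^2$, and has a bounded
derivative $g'$. Integrating by parts in $r$ in each Fourier coefficient
of~\eqref{eq:Duhamel} gives
\[
\partial_s u(s) = \Delta u(s) + g(s)
= \rme^{s\Delta}\left( \Delta u^0 + g(0) \right)
+ \int_0^s \rme^{(s-r)\Delta} g'(r) \, dr .
\]
The last expression is continuous with values in $\mL^2$. Thus
$u \in \mC^0(\mH^2) \cap \mC^1(\mL^2)$, and $(\beta,u)$
solves~\eqref{eq:semilinear}.

We obtain a solution of~\eqref{eq:PDE} with $T > 0$ on $[0,t^\ast)$, where
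$t^\ast = \int_0^{s^\ast}\beta$. Any other solution on $[0,\tau]$, with
$\tau < t^\ast$, coincides with it as long as its temperature is positive. By
continuity that temperature cannot reach~$0$. This proves~(i).

\paragraph{Comparison with the heat flow.}

We claim that, if $|W| \leq c$ along the solution on $[0,s_1]$, then
\begin{equation}
  \label{eq:comparison}
  \rme^{-cs} \, \rme^{s\Delta}u^0 \leq u(s) \leq \rme^{cs} \, \rme^{s\Delta}u^0,
  \qquad 0 \leq s \leq s_1 .
\end{equation}
Indeed, $v = \rme^{cs}u$ satisfies $v = v_0 + \cK v$, where
\[
v_0(s) = \rme^{s\Delta}u^0, \qquad
(\cK w)(s) = \int_0^s \rme^{(s-r)\Delta}\left[ (W(r) + c) \, w(r) \right] dr .
\]
The norm of $\cK^j$ on $\mC^0([0,s_1],\mL^2)$ is at most $(2cs_1)^j/j!$, so
$v = \sum_{j \geq 0}\cK^j v_0$. Since $u^0 \geq 0$, $0 \leq W + c \leq 2c$ and
$\rme^{(s-r)\Delta}v_0(r) = v_0(s)$, induction gives
$0 \leq \cK^j v_0(s) \leq (2cs)^j v_0(s)/j!$. Summing over $j$
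yields~\eqref{eq:comparison}.

The function $\rme^{s\Delta}u^0$ is continuous and positive on
$(0,+\infty) \times \cM$, and integrating~\eqref{eq:PDE} over $\cM$ shows that
$\int_\cM \psi = 1$. Together with~\eqref{eq:comparison}, this proves~(ii).

For~(iii), suppose that $t^\ast < +\infty$ and $\inf T > 0$. Since
$|T'| \leq \gamma\|A\|_\infty$, the temperature is also bounded above, so
$s^\ast < +\infty$. Moreover $\beta$, $b = -\kB\beta^3T'$ and $W$ are bounded on
$[0,s^\ast)$. By~\eqref{eq:comparison}, $u$ is then bounded in $\mL^2$, which
contradicts $s^\ast < +\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:convergence}}
\label{sec:proof_convergence}

Let $(T,\psi)$ be the solution given by Theorem~\ref{thm:existence}. Write
$h = h_p$ with $p \in \{1,2\}$, and
\[
\mu = \mu_{T(t)}, \qquad f = \frac{\psi}{\mu}, \qquad
G = \frac{V - \langle V \rangle_{T}}{\kB T^2}, \qquad
\text{so that} \quad \partial_t\mu = T' G \mu .
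\]

\paragraph{Derivative of the entropy.}

The function $E$ is continuous on $[0,t^\ast)$, because $f$ is continuous in
$\mL^2$ and $h$ is continuous on $[0,+\infty)$ with
$0 \leq h(\xi) \leq 1 + \xi^2$. By Theorem~\ref{thm:existence}(ii), locally in
$t \in (0,t^\ast)$ the function $f$ takes its values in a compact subset of
$(0,+\infty)$, on which $h''$ is bounded. As
$f \in \mC^0(\mH^2) \cap \mC^1(\mL^2)$, we may differentiate $E$ and integrate
by parts for $t > 0$. From
$\mu \, \partial_t f = \kB T \, \nabla \cdot (\mu\nabla f) - T'Gf\mu$ and the
identity $\xi h'(\xi) - h(\xi) = \xi - 1 + (p-1)h(\xi)$, we get
\begin{equation}
  \label{eq:balance}
  \cE' = -\kB T \int_\cM h''(f) |\nabla f|^2 \mu + T'(x - z)
  - (p-1) \, T' \int_\cM h(f) \, G \, \mu ,
\end{equation}
with the notation
\[
x = T - T^\ast, \qquad
y = \int_\cM A \, (\psi - \mu), \qquad
z = \int_\cM G \, (\psi - \mu).
\]

\paragraph{Completing a square.}

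Consider a time $t > 0$ at which $T(t) \in J$, so that $|G| \leq K$. The first
term of~\eqref{eq:balance} is at most $-\rho\kB T_- E$ by
Assumption~\ref{ass:functional}. The last one is at most $\gamma MKE$, since
$|T'| \leq \gamma M$.

For the middle term, Assumption~\ref{ass:slope} gives $T' = -\gamma(mx + y)$ for
some $m \in [\alpha,a]$. Also $\|\psi - \mu\|_{\mL^1}^2 \leq 2E$, by Pinsker's
inequality if $p = 1$ and by the Cauchy--Schwarz inequality if $p = 2$. Hence
$y^2 \leq 2M^2E$ and $z^2 \leq 2K^2E$, and
\begin{equation}
  \label{eq:square}
  -(mx + y)(x - z)
  = -\frac{mx^2}{2} + \frac{y^2}{2m} + \frac{mz^2}{2} - \frac{(mx + y - mz)^2}{2m}
  \leq -\frac{\alpha x^2}{2} + \left( \frac{M^2}{\alpha} + aK^2 \right) E .
\end{equation}
Adding the three bounds and using~\eqref{eq:gamma0},
\begin{equation}
  \label{eq:decay}
  \cE' \leq -\alpha\gamma \, \frac{x^2}{2}
  - \left[ \rho\kB T_- - \gamma\left( \frac{M^2}{\alpha} + aK^2 + MK \right) \right] E
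  \leq -\alpha\gamma \, \cE .
\end{equation}

\paragraph{The temperature stays in $J$.}

The condition $\cE(0) \leq R^2/2$ implies $T^0 \in J$. Let $t_1$ be the supremum
of the times $\tau < t^\ast$ such that $T([0,\tau]) \subset J$. If $T^0$ is
interior to $J$, then $t_1 > 0$. If $T^0$ is an endpoint, then $E(0) = 0$, so
$\psi^0 = \mu_{T^0}$ and $T'(0) = -\gamma\langle A \rangle_{T^0}$ points
strictly into $J$; again $t_1 > 0$. By~\eqref{eq:decay},
\[
\frac12 (T(t) - T^\ast)^2 \leq \cE(t) \leq \cE(0) \, \rme^{-\alpha\gamma t}
\leq \frac{R^2}{2} \, \rme^{-\alpha\gamma t}, \qquad 0 \leq t < t_1 .
\]
If $t_1 < t^\ast$, this places $T(t_1)$ in the interior of $J$, against the
definition of $t_1$. So $t_1 = t^\ast$ and $T \geq T_-$ on $[0,t^\ast)$.
Theorem~\ref{thm:existence}(iii) now gives $t^\ast = +\infty$, and
Theorem~\ref{thm:existence}(i) gives uniqueness on every interval $[0,\tau]$.
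\qed

\begin{remark}[Initial densities far from equilibrium]
  The same proof applies to $\cE_\lambda = \lambda E + x^2/2$ for any
  $\lambda > 0$. In~\eqref{eq:balance} the first and last terms are multiplied
  by $\lambda$, and $z$ becomes $\lambda z$ there and in~\eqref{eq:square}. One
  finds $\cE_\lambda(t) \leq \cE_\lambda(0) \, \rme^{-\alpha\gamma t}$ whenever
  \[
  \cE_\lambda(0) \leq \cE^\ast, \qquad
  0 < \gamma \leq
  \frac{\rho\kB T_-}{\alpha + M^2/(\lambda\alpha) + \lambda aK^2 + MK} .
  \]
  When $T^0$ is interior to $J$, the first condition holds for $\lambda$ small
  enough, whatever the probability density $\psi^0 \in \mH^2$. A large initial
  spatial entropy thus only calls for a smaller gain.
\end{remark}


\end{document}
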